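# VC Entropy and Minimax Risk in Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cumulative minimax relative entropy risk of linear classifiers in $\mathbb R^d$ for each individual distribution of the instances. Suppose labels are flipped with probability $\lambda$, and put $\kappa=(1-2\lambda)^2$. If hyperplanes have probability zero, the risk after $n$ examples is within $5d$ of $d\log(1+\kappa n/d)$. Every such distribution is therefore essentially a worst case: its $\epsilon$-covering number is at least $(139\epsilon)^{-d}$, and learning requires $\Omega(d/\epsilon)$ examples even when the distribution is known. For a completely arbitrary distribution, the risk equals the Vapnik-Chervonenkis entropy of a sample of mean size $\kappa n$, up to an absolute constant factor. For linear classifiers, this answers a question of Haussler and Opper.

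## 1 Introduction

A classification method is always applied to one particular source of instances. The upper bounds of the Vapnik-Chervonenkis (VC) theory hold for all sources, and specially constructed sources show that they cannot be improved in general [11]. This leaves open whether the source at hand is any easier than the worst one.

Haussler and Opper [18] studied this question for the cumulative minimax risk $R_n$, the total excess logarithmic loss of the best method over $n$ successive predictions. They described its growth in terms of metric entropy, and identified the worst-case coefficient of $\log n$ as the Assouad density. For a fixed marginal distribution of the instances, $R_n$ is at most the *VC entropy* $H_n$, the expected logarithm of the number of ways in which the class labels a random sample [16]. They observed that metric entropy and VC entropy can be unrelated for a fixed marginal, and asked for tighter lower bounds on $R_n$ [18, Section 7].

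We obtain such bounds for linear classifiers in $\mathbb R^d$. Let $\lambda$ be the noise rate and $\kappa=(1-2\lambda)^2$. For every marginal, every dimension and every sample size,
$$\frac{\kappa}{350}H_n\le R_n\le H_n .$$
If hyperplanes have probability zero, as they do under any density, then even the leading constant is exact:
$$\bigl|R_n-d\log(1+\kappa n/d)\bigr|\le 5d .$$
The second result comes from a prior on halfspaces that gives mass at most $(139\epsilon)^d$ to every ball of radius $\epsilon$. The same prior yields optimal lower bounds on classification error and sample complexity for each of these marginals.

Section 2 defines the risk and gives two general bounds. Sections 3 and 4 develop the geometric tools, solid angles and isotropic position. Section 5 treats marginals that vanish on hyperplanes, and Section 6 treats all marginals. Section 7 turns to classification error, and Section 8 discusses what remains open.

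The closest earlier lower bounds concern special marginals. Long [20] proved the $\Omega(d/\epsilon)$ sample complexity bound for the uniform distribution. Balcan and Long [1] extended it to log-concave and nearly log-concave distributions, and Balcan and Zhang [2] treated $s$-concave distributions. These proofs compare the probability that two halfspaces disagree with the angle between their normals, and no such comparison holds for a general density. Ben-David, Lu and Pál [5] handled all densities for thresholds on the line, while investigating whether knowledge of the marginal helps a learner. On the side of upper bounds, Wu and Szpankowski [26] recently obtained cumulative regret $O(d\log n)$ for VC dimension $d$ without knowledge of the marginal.

Several of our tools have earlier sources. Lemma 5 combines the sampling method of Clarkson and Shor [7] with the nearest-point argument behind McMullen's angle-sum relations [21]. Isotropic position goes back to Tyler [25] and Forster [12], and has been used to design algorithms for learning halfspaces [10]. Lemma 9 uses the barrier method of Batson, Spielman and Srivastava [4], randomized as in [24]. Lemmas 6 and 9 together are a signed relative of Bárány's first selection lemma [3], whose sharp constant was recently found by Norin (see [27, Section 7]). The decomposition in Section 6 is the principal partition of matroid theory [13].

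## 2 Minimax risk for linear classifiers

### 2.1 General setting

Let $d\ge1$. We identify the instance space with $X=\{1\}\times\mathbb R^d$ inside $V=\mathbb R^{d+1}$, so that distinct instances are never parallel. Measures on $X$ are also viewed as measures on $V$. For a linear functional $\theta$ on $V$, let $f_\theta(x)=1$ if $\theta(x)>0$ and $f_\theta(x)=-1$ otherwise. The class of these functions is $\mathcal F$.

The marginal $\phi$ is a Borel probability measure on $X$, and $D_\phi(f,f')=\phi\{f\ne f'\}$. We call $\phi$ *nondegenerate* if every proper subspace of $V$ has measure zero, that is, if affine hyperplanes of $\mathbb R^d$ have measure zero.

The sample $S_n$ consists of independent examples $(X_t,Y_t)$, $t\le n$. The instance $X_t$ has law $\phi$, and $Y_t$ is $f(X_t)$ flipped with probability $\lambda\in[0,1/2)$. Write $P_f$ for the law of one example and $\kappa=(1-2\lambda)^2$. Using natural logarithms, the cumulative minimax risk is
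$$R_n=\inf_{\hat P}\sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^n\log\frac{P_f(Y_t\mid X_t)}{\hat P(Y_t\mid X_t,S_{t-1})}.$$
The method $\hat P$ may depend on $\phi$, $\lambda$ and $n$.

Together with $\phi$, a method defines a law $Q$ on samples, and its risk is $D_{KL}(P_f^n\|Q)$. Mutual information is the minimum over $Q$ of the average of this divergence. Hence every prior on $\mathcal F$ satisfies
$$I(f;S_n)\le R_n. \tag{1}$$

**Definition 1.** For a finite set $A\subset X$, let $\mathcal F_{|A}$ be the set of restrictions of $\mathcal F$ to $A$. Let $T$ contain each of $1,\dots,n$ independently with probability $\kappa$. The *thinned VC entropy* is
$$H_{n,\kappa}=\mathbb E\log|\mathcal F_{|\{X_t:\,t\in T\}}|.$$
The *VC entropy* is $H_n=H_{n,1}$.

By Cover's theorem [8], a set of $m\ge1$ instances has at most $2\sum_{i\le d}\binom{m-1}{i}$ labelings. Thus, for $|A|=m\ge0$,
$$\log|\mathcal F_{|A}|\le\log\Bigl(2\tbinom{m+d}{d}\Bigr)\le d\log(1+m/d)+2d. \tag{2}$$

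### 2.2 Two general bounds

**Lemma 2.** $R_n\le H_{n,\kappa}\le d\log(1+\kappa n/d)+2d$.

*Proof.* We use the comparison between symmetric and erasure channels [23]: if $U$ is any random vector in $\{\pm1\}^n$ and $Y$ is its noisy version, then $I(U;Y)\le I(U;U_T\mid T)$.

Fix $x^n$. By this comparison, the channel from $f$ to the labels has capacity at most $\mathbb E_T\log|\mathcal F_{|\{x_t:\,t\in T\}}|$. The redundancy-capacity theorem [9] gives a law $Q(\cdot\mid x^n)$ on labels such that $D_{KL}(P_f^n(\cdot\mid x^n)\|Q(\cdot\mid x^n))$ is at most this number for every $f$. It can be chosen to depend only on the finite set of labelings of $x^n$, and so is measurable in $x^n$.

Combine it with $\phi^n$ to form a joint law $Q$, and predict with $Q(Y_t\mid X_t,S_{t-1})$. By the chain rule, the risk is at most $D_{KL}(P_f^n\|Q)\le H_{n,\kappa}$. The second inequality follows from (2) and Jensen's inequality. ∎

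The next lemma is the Hellinger bound of [19], stated for several targets at once.

**Lemma 3.** *For any probability distribution $\mu$ on $\mathcal F^m$,*
$$mR_n\ge-\log\sup_{f\in\mathcal F^m}\int\exp\Bigl(-\frac{\kappa n}{2}\sum_{c=1}^mD_\phi(f_c,f'_c)\Bigr)d\mu(f').$$

*Proof.* Draw $f$ from $\mu$, and then draw $m$ independent samples, one for each $f_c$. Using the same method on every sample shows, as in (1), that the mutual information $I$ between $f$ and the data is at most $mR_n$.

Let $p_f$ be the density of the data, $\bar p=\int p_f\,d\mu$ and $h=\int\sqrt{p_f}\,d\mu$. Then
$$I=-\mathbb E\log\frac{\bar p}{h\sqrt{p_f}}-\mathbb E\log\frac{h}{\sqrt{p_f}}.$$
The first ratio has mean at most 1. Given $f$, the mean of the second is the $\mu$-average of the affinities $\int\sqrt{p_fp_{f'}}$. Since $2\sqrt{\lambda(1-\lambda)}=\sqrt{1-\kappa}\le1-\kappa/2$, such an affinity is at most $\prod_c(1-\kappa D_\phi(f_c,f_c')/2)^n$. Apply Jensen's inequality to both terms. ∎

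We also use the Donsker-Varadhan inequality. It says that the mutual information of two variables is at least $\mathbb EZ-\log\mathbb E_0e^Z$, where $Z$ is a function of both and $\mathbb E_0$ treats them as independent.

## 3 Solid angles

Our priors choose a random hyperplane through a random set of instances. In this section we show that such a hyperplane cannot be close to a given classifier too often, provided the set spans wide cones. Equip $V$ with an arbitrary inner product, and let $g$ be a standard Gaussian vector.

**Definition 4.** Let $B=(x_1,\dots,x_k)$ be linearly independent. Its *solid angle* $\alpha(B)$ is the standard Gaussian measure, within $\operatorname{span}B$, of the cone generated by $B$. Put
$$\alpha_*(B)=\min_{\sigma\in\{\pm1\}^k}\alpha(\sigma_1x_1,\dots,\sigma_kx_k).$$
We set $\alpha_*(\emptyset)=1$, and $\alpha_*(B)=0$ for dependent $B$. Let $\operatorname{vol}(B)$ be the volume of the parallelotope spanned by $B$. Let $f_B$ be the random classifier given by the functional $\langle v_B,\cdot\rangle$, where $v_B$ is the orthogonal projection of $g$ onto $B^\perp$.

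For a finite measure $\chi$ on $X$ and a nonnegative symmetric function $h$ of finite tuples, write
$$\int h\,d\Lambda_\chi=\sum_{k\ge0}\frac1{k!}\int h(x_1,\dots,x_k)\,d\chi^k.$$

**Lemma 5.** *For every finite measure $\chi$ and every measurable $f:X\to\{\pm1\}$,*
$$\int\alpha_*(B)\,e^{-\chi(\operatorname{span}B)}\ \mathbb E_g\,e^{-\chi\{f\ne f_B\}}\ d\Lambda_\chi(B)\le1.$$

*Proof.* Let $x_1,\dots,x_N$ be a Poisson sample with intensity $\chi$, independent of $g$. Put $z_i=f(x_i)x_i$ and
$$K=\{v:\langle v,z_i\rangle\ge0\text{ for all }i\}.$$
Call an index set $J$ a *certificate* if $(z_i)_{i\in J}$ is linearly independent and $g=v-\sum_{i\in J}c_iz_i$, where
$$c_i\ge0\ \text{ and }\ \langle v,z_i\rangle=0\quad(i\in J),\qquad\langle v,z_i\rangle>0\quad(i\notin J).$$
In that case $v\in K$, and $\langle g-v,v'-v\rangle\le0$ for all $v'\in K$. So $v$ is the point of $K$ nearest to $g$, and $J=\{i:\langle v,z_i\rangle=0\}$. There is therefore at most one certificate.

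Now count certificates in expectation. For a linearly independent tuple $B$, the vector $v$ must be $v_B$. The conditions $c_i\ge0$ involve only the component of $g$ in $\operatorname{span}B$. They are independent of $v_B$, and hold with probability at least $\alpha_*(B)$. The remaining points must avoid
$$Z_B=\{x:f(x)\langle v_B,x\rangle\le0\}.$$
The Mecke formula for Poisson samples gives
$$\int\alpha_*(B)\,\mathbb E_g\,e^{-\chi(Z_B)}\,d\Lambda_\chi(B)\le1.$$
Finally, $Z_B\subseteq\{f\ne f_B\}\cup v_B^\perp$, and $\chi(v_B^\perp)=\chi(\operatorname{span}B)$ almost surely by Fubini's theorem. ∎

**Lemma 6.** *Suppose $u_1,\dots,u_k$ are linearly independent, $s_l>0$, and $\sum_ls_lu_lu_l^T\preceq8I$. Then*
$$\alpha_*(u_1,\dots,u_k)\ge\operatorname{vol}(u_1,\dots,u_k)\prod_l\sqrt{s_l/32}.$$

*Proof.* Fix signs $\sigma$. Let $G$ have columns $\sigma_l\sqrt{s_l}\,u_l$, written in an orthonormal basis of their span. Then $|Gt|^2\le8|t|^2$, so the solid angle is
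$$\frac{|\det G|}{(2\pi)^{k/2}}\int_{[0,\infty)^k}e^{-|Gt|^2/2}\,dt\ \ge\ |\det G|\,(2\sqrt8)^{-k}.\qquad∎$$

## 4 Isotropic position

The inner product in Lemma 5 is ours to choose. The following known result provides the right one. For general Borel measures it is contained in [6].

**Lemma 7.** *Let $\nu$ be a finite nonzero measure on $W\setminus\{0\}$, where $W$ is a vector space of dimension $r$. Suppose $\nu(E)<\nu(W)\dim E/r$ for every subspace $E\ne\{0\},W$. Then $W$ has an inner product for which*
$$\int\frac{xx^T}{|x|^2}\,d\nu(x)=\frac{\nu(W)}r\,I.$$

**Definition 8.** In a Euclidean space of dimension $r$, put $s_l=(r-l+1)/r$ and $\beta_i=4+4i/r$. A sequence of unit vectors $u_1,\dots,u_i$ is *regular* if it is linearly independent and $A=\sum_{l\le i}s_lu_lu_l^T$ satisfies
$$A\prec\beta_iI,\qquad\operatorname{tr}(\beta_iI-A)^{-1}\le r/4.$$

The empty sequence is regular. Since $\beta_i\le8$, Lemma 6 applies to every regular sequence.

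**Lemma 9.** *Let $u(x)$ take values in the unit sphere of a space of dimension $r$, and let $p$ be a measure with $\int uu^Tdp=I$. Let $u_1,\dots,u_i$ be regular, with $i<r$, and let $P$ project onto their orthogonal complement. Then*
$$dq(x)=\frac{|Pu(x)|^2}{r-i}\,dp(x)$$
*is a probability measure, and $u_1,\dots,u_i,u(x)$ is regular with $q$-probability at least $1/2$.*

*Proof.* The total mass of $q$ is $\operatorname{tr}P/(r-i)=1$, and linear independence holds $q$-almost surely. Put
$$N=(\beta_{i+1}I-A)^{-1},\qquad\Delta=\operatorname{tr}(\beta_iI-A)^{-1}-\operatorname{tr}N.$$
Comparing eigenvalues gives $\Delta\ge(4/r)\operatorname{tr}N^2$. So the function $h(u)=u^TNu+u^TN^2u/\Delta$ satisfies $\int h\,dp\le r/4+r/4$. With $s=s_{i+1}=(r-i)/r$, it follows that $\int sh\,dq\le1/2$. Hence $sh(u)\le1$ with probability at least $1/2$.

On this event $su^TNu<1$, so $A+suu^T\prec\beta_{i+1}I$. The Sherman-Morrison formula then gives
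$$\operatorname{tr}(\beta_{i+1}I-A-suu^T)^{-1}=\operatorname{tr}N+\frac{su^TN^2u}{1-su^TNu}\le\operatorname{tr}N+\Delta\le\frac r4.\qquad∎$$

## 5 Rates for nondegenerate marginals

**Theorem 10.** *For every nondegenerate $\phi$ there is a prior $\mu$ on $\mathcal F$ such that, for all measurable $f:X\to\{\pm1\}$ and all $t,\epsilon>0$,*
$$\int e^{-tD_\phi(f,f')}d\mu(f')\le\Bigl(\frac{51d}t\Bigr)^d, \tag{3}$$
$$\mu\{f':D_\phi(f,f')\le\epsilon\}\le(139\epsilon)^d. \tag{4}$$
*In particular, the $\epsilon$-covering and $\epsilon$-packing numbers of $(\mathcal F,D_\phi)$ are at least $(139\epsilon)^{-d}$.*

*Proof.* Apply Lemma 7 to $\phi$, with $r=d+1$. Then $p=r\phi$ and $u(x)=x/|x|$ satisfy the hypothesis of Lemma 9. Draw $x_1,\dots,x_d$ successively, each from the current measure $q$ conditioned on preserving regularity. Put $B=(x_1,\dots,x_d)$, and let $\mu$ be the law of $f_B$.

The product of the successive lengths $|Pu(x_l)|$ is $\operatorname{vol}(u(B))\le1$. By Lemmas 9 and 6, the density of $B$ with respect to $\phi^d$, wherever it is positive, is at most
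$$\frac{2^d\operatorname{vol}(u(B))^2}{\prod_ls_l}\le\frac{(2\sqrt{32})^d\,\alpha_*(B)}{\prod_ls_l^{3/2}}\le51^d\alpha_*(B).$$
Here we used $\prod_{l\le d}s_l=(d+1)!/(d+1)^d\ge e^{-d}$.

Apply Lemma 5 with $\chi=t\phi$, keeping only tuples of length $d$. Their spans have measure zero, so
$$\int\alpha_*(B)\,\mathbb E_g\,e^{-tD_\phi(f,f_B)}\,d\phi^d(B)\le d!/t^d.$$
Together with the density bound, this proves (3). Markov's inequality with $t=d/\epsilon$ gives (4), since $51e<139$. ∎

Haussler's packing argument [15], combined with (2), gives the upper bound $(C/\epsilon)^d$ for every marginal, with $C$ absolute. Thus all nondegenerate marginals have metric entropy $d\log(1/\epsilon)+O(d)$, uniformly over $0<\epsilon\le1$.

**Theorem 11.** *For every nondegenerate $\phi$, every $\lambda\in[0,1/2)$ and every $n$,*
$$d\log(1+\kappa n/d)-5d\ \le\ R_n\ \le\ d\log(1+\kappa n/d)+2d.$$
*Consequently $0\le H_n-R_n\le d\,(7+\log(1/\kappa))$.*

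*Proof.* The upper bound is Lemma 2. Put $y=\kappa n/d$. Lemma 3 with $m=1$, inequality (3), and $R_n\ge0$ give
$$R_n\ge d\log\max\{1,y/102\}\ge d\log\frac{1+y}{103},$$
and $\log103<5$. For the last assertion, use $R_n\le H_{n,\kappa}\le H_n$, inequality (2), and $1+n/d\le(1+y)/\kappa$. ∎

The proof bounds the mutual information under $\mu$ from below. So this single prior is least favorable to within $7d$ for all $n$ and $\lambda$.

Haussler and Opper also asked which priors give nearly minimax Bayes methods. Here a simple prior does so, at all sample sizes at once. Let $w$ be the law of the halfspace bounded by the hyperplane through $d$ independent instances, with its positive side chosen by a fair coin.

**Theorem 12.** *If $\phi$ is nondegenerate and $\lambda>0$, the Bayes method with prior $w$ has cumulative risk at most $R_n+d\,(7+\log(1/\lambda))$, for every target and every $n$.*

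*Proof.* We have $D_{KL}(P_f\|P_{f'})=\gamma D_\phi(f,f')$, where $\gamma=(1-2\lambda)\log\frac{1-\lambda}\lambda\le\kappa/\lambda$. For any other prior $w'$, Jensen's inequality bounds the risk at $f$ by $D_{KL}(w'\|w)+n\gamma\int D_\phi(f,f')\,dw'$. Minimizing over $w'$, and putting $k=\lceil n\gamma\rceil$, bounds the risk by
$$-\log\int e^{-n\gamma D_\phi(f,f')}dw\le-\log\int(1-D_\phi(f,f'))^k\,dw.$$

Draw $d+k$ instances. Almost surely, the cone $\{\theta:f(x_i)\theta(x_i)\ge0\text{ for all }i\}$ is nonzero and contains no line, so it has an extreme ray. A functional on this ray vanishes at exactly $d$ of the instances and labels the other $k$ as $f$ does. Counting such oriented hyperplanes in expectation gives
$$2\tbinom{d+k}d\int(1-D_\phi(f,f'))^k\,dw\ge1.$$
By (2), the risk is at most $d\log(1+k/d)+2d$. Now use $1+k/d\le(1+\kappa n/d)/\lambda$ and Theorem 11. ∎

## 6 Rates for arbitrary marginals

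A general marginal may have atoms, and may charge subspaces of many dimensions. The following quantity measures how much of this structure a sample of size $t$ sees.

**Definition 13.** For $t>0$, obtain $\psi$ from $t\phi$ by reducing every atom of mass greater than 1 to mass 1. Start with $V_0=\{0\}$. As long as $\psi$ has mass outside $V_{j-1}$, choose a subspace $V_j\supsetneq V_{j-1}$ that maximizes
$$\rho_j=\frac{\psi(V_j\setminus V_{j-1})}{r_j},\qquad r_j=\dim V_j-\dim V_{j-1},$$
and has the least dimension among the maximizers. We call $E_j=X\cap(V_j\setminus V_{j-1})$ the $j$th *layer*. Define
$$a=\sum_jr_j\min\{1,\rho_j\},\qquad b=\sum_jr_j\log\max\{1,\rho_j\},\qquad L(t)=a+b.$$

Maximizers exist because the measure of a subspace is upper semicontinuous on each Grassmannian. Maximality implies $\rho_1\ge\rho_2\ge\cdots$. Our bounds hold however ties are resolved.

**Theorem 14.** *For every marginal $\phi$, every $\lambda\in[0,1/2)$ and every $n$,*
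$$\frac{L(\kappa n)}{350}\le R_n\le H_{n,\kappa}\le L(\kappa n).$$
*Moreover, $\kappa H_n/350\le R_n\le H_n$.*

We prove this through three lemmas, with $t=\kappa n$ throughout.

**Lemma 15.** *$H_{n,\kappa}\le a+b$ and $H_n\le a/\kappa+b$.*

*Proof.* Let $A$ be a finite subset of the union of the layers. By Pajor's lemma [22], $|\mathcal F_{|A}|$ is at most the number of shattered subsets of $A$. Shattered sets are linearly independent in $V$.

Put $\tau(x)=\max\{1,\rho_j\}$ on $E_j$. A linearly independent set $B$ has at most $\dim V_j$ points in $V_j$. Since the $\rho_j$ are nonincreasing, $\prod_{x\in B}\tau(x)\le e^b$. Hence
$$|\mathcal F_{|A}|\le e^b\sum_{B\subseteq A}\prod_{x\in B}\frac1{\tau(x)}\le\exp\Bigl(b+\sum_{x\in A}\frac1{\tau(x)}\Bigr).$$
The mean counting measure of the distinct points of the thinned sample is at most $\psi$. For the full sample it is at most $\psi/\kappa$. Finally, $\int\tau^{-1}d\psi=a$. ∎

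For the lower bounds we put each layer in isotropic position. Write $V_j=V_{j-1}\oplus W_j$, and add one further summand if necessary so that $V=\bigoplus_jW_j$. Let $\pi_j$ be the projection onto $W_j$. Because $V_j$ has least dimension, the image of $\psi|_{E_j}$ under $\pi_j$ satisfies the hypothesis of Lemma 7. Give $W_j$ the resulting inner product, give the extra summand any inner product, and declare the summands orthogonal.

On $E_j$ put $u(x)=\pi_jx/|\pi_jx|$ and $p_j=\psi|_{E_j}/\rho_j$. Then
$$\int uu^Tdp_j=I_{W_j},\qquad p_j(E_j)=r_j,\qquad p_j(\{x\})\le1/\rho_j. \tag{5}$$
Let $A_M$ be the linear map that multiplies $W_j$ by $M^j$. On every layer,
$$A_Mx/|A_Mx|\to u(x)\quad\text{as }M\to\infty. \tag{6}$$

**Lemma 16.** $R_n\ge a/(2\pi)$.

*Proof.* The measure $p=\sum_j\min\{1,\rho_j\}\,p_j$ has mass $a$. It satisfies $\int uu^Tdp\preceq I$ and $p\le\kappa n\phi$. Let $h=dp/d(n\phi)\in[0,\kappa]$. Take the target $f$ given by the functional $\langle g,A_M\,\cdot\rangle$, and form the statistic
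$$Z=\sum_{i=1}^nh(X_i)\,Y_i\,u(X_i).$$
Given $g$, its mean is $\sqrt\kappa\int fu\,dp$. By the Cauchy-Schwarz inequality, this mean has squared norm at most $\kappa a$. The total conditional variance of $Z$ is at most $n\int h^2d\phi\le\kappa a$. Thus $\mathbb E|Z|^2\le2\kappa a$. Also, by (6),
$$\mathbb E\langle g,Z\rangle=\sqrt{2\kappa/\pi}\int\Bigl\langle u(x),\frac{A_Mx}{|A_Mx|}\Bigr\rangle dp\ \longrightarrow\ a\sqrt{2\kappa/\pi}.$$

If $g$ were independent of the sample, $\exp(s\langle g,Z\rangle-s^2|Z|^2/2)$ would have mean 1. So (1) and the Donsker-Varadhan inequality give, in the limit,
$$R_n\ge sa\sqrt{2\kappa/\pi}-s^2\kappa a.$$
Take $s=(2\pi\kappa)^{-1/2}$. ∎

To recover $b$ we follow the proof of Theorem 10, but the span of the chosen instances may now carry substantial mass. We avoid this by building two hyperplanes at once. A new instance usually adds little mass to at least one of the two spans, and we assign it to that one.

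**Lemma 17.** $R_n\ge\frac14\,(b/4-13a)$.

*Proof.* Use only the layers with $\rho_j\ge1$. If there are none, then $b=0$ and the claim is trivial. For these layers put
$$k_j=\lceil r_j/2\rceil,\qquad k=\sum_jk_j\le a,\qquad\chi=\sum_j\sqrt{\rho_j}\,p_j\le\kappa n\phi.$$
Taking the layers in increasing order, we choose $k_j$ points from $E_j$ and place each in one of two sets $B_1,B_2$. Their union $B$ will stay linearly independent. Within each layer, the vectors $u(x)$ of the chosen points will form a regular sequence in $W_j$.

*Step 1: choosing the next point.* Suppose $i<k_j$ points of layer $j$ have been chosen. Let $P$ and $q$ be given by Lemma 9 for $p_j$. The measure $q$ is carried by $E'=\{x\in E_j:Pu(x)\ne0\}$, and $B\cup\{x\}$ is linearly independent for every $x\in E'$.

Partition $E'$ into *cells* according to the line spanned by $Pu(x)$. For $c=1,2$, let
$$C_c(x)=X\cap\bigl(\operatorname{span}(B_c\cup\{x\})\setminus\operatorname{span}B_c\bigr),\qquad m_c(x)=p_j(C_c(x)).$$
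Since $B\subset V_j$ and $P\pi_j$ vanishes on $B$, the sets $C_c(x)$ form, for each $c$, a partition of $E'$ that refines the cells.

A class of the first partition meets a class of the second in at most one point. Indeed, suppose $y=v_1+t_1x=v_2+t_2x$ with $v_c\in\operatorname{span}B_c$. Linear independence forces $v_1=v_2=0$. So $y$ is parallel to $x$, and $y=x$.

For any cell $C$, Fubini's theorem and (5) now give
$$\int_Cm_1m_2\,dp_j=\iint_{C\times C}p_j\bigl(C_1(y)\cap C_2(z)\bigr)\,dp_j(y)\,dp_j(z)\le\frac{p_j(C)^2}{\rho_j}.$$
If $v$ is a unit vector on the line that defines $C$, then $\int_C|Pu|^4dp_j\le\int\langle u,v\rangle^2dp_j=1$. By the Cauchy-Schwarz inequality,
$$\int_C\sqrt{m_1m_2}\,|Pu|^2\,dp_j\le p_j(C)/\sqrt{\rho_j}.$$
Sum over the countably many cells of positive measure. On the other cells $m_1=m_2=0$. We obtain
$$\int\min_c\chi(C_c(x))\,dq(x)\le\frac{r_j}{r_j-i}\le2.$$

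By Markov's inequality and Lemma 9, with $q$-probability at least $1/4$ the point $x$ both preserves regularity and has $\min_c\chi(C_c(x))\le8$. Draw $x$ from $q$ conditioned on this event, and add it to the first set $B_c$ that attains the minimum. When all $k$ points have been chosen,
$$\chi(\operatorname{span}B_1)+\chi(\operatorname{span}B_2)\le8k. \tag{7}$$

*Step 2: the law of the two sets.* Put $\Gamma=\prod_j\rho_j^{-k_j/2}\le e^{-b/4}$. Since $\prod_{i<k_j}(r_j-i)\ge k_j!$, the chosen sequence has density at most
$$4^k\,\Gamma\operatorname{vol}(u(B))^2\Big/\prod_jk_j!$$
with respect to $\chi^k$. The spaces $W_j$ are orthogonal, and all the weights $s_l$ in use are at least $1/2$. So Lemma 6 applies to both $u(B_1)$ and $u(B_2)$, and
$$\operatorname{vol}(u(B))^2\le\operatorname{vol}(u(B_1))\operatorname{vol}(u(B_2))\le8^k\alpha_*(u(B_1))\,\alpha_*(u(B_2)).$$

A given pair $(B_1,B_2)$ arises from at most $\prod_jk_j!$ sequences. Also, $\Lambda_\chi\otimes\Lambda_\chi$ is the measure obtained from $\Lambda_\chi$ by summing over all ways of splitting a tuple in two. The pair therefore has density at most
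$$32^k\,\Gamma\,\alpha_*(u(B_1))\,\alpha_*(u(B_2)) \tag{8}$$
with respect to $\Lambda_\chi\otimes\Lambda_\chi$.

*Step 3: the prior.* Let $\alpha_*^M$ denote $\alpha_*$ for the inner product $\langle A_M\cdot,A_M\cdot\rangle$. Solid angles are continuous on linearly independent tuples, so (6) gives $\alpha_*^M(B_c)\to\alpha_*(u(B_c))>0$. Fix $M$ so large that, with probability at least $1/2$,
$$\alpha_*(u(B_1))\,\alpha_*(u(B_2))\le2\,\alpha_*^M(B_1)\,\alpha_*^M(B_2).$$
Condition on this event. Then draw $f_{B_1}$ and $f_{B_2}$ using this inner product and independent Gaussian vectors.

Combine (7) and (8), and apply Lemma 5 once in each variable. For all $f_1,f_2$ we get
$$\mathbb E\exp\Bigl(-\kappa n\sum_{c=1}^2D_\phi(f_c,f_{B_c})\Bigr)\le4\cdot32^ke^{8k}\,\Gamma\le e^{13a-b/4}.$$
By Jensen's inequality, halving the exponent on the left gives at most the square root of this bound. Lemma 3 with $m=2$ completes the proof. ∎

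*Proof of Theorem 14.* Lemmas 17 and 16 give
$$a+b\le16R_n+53a\le(16+106\pi)R_n\le350R_n.$$
The remaining inequalities follow from Lemmas 2 and 15, together with $H_{n,\kappa}\le H_n$. ∎

As an example, let $\phi$ be uniform on the Boolean cube $\{1\}\times\{\pm1\}^d$. This measure is already isotropic, so $\phi(W)\le\dim W/(d+1)$ for every subspace $W$. All the $\rho_j$ then equal $\min\{\kappa n,2^d\}/(d+1)$. Up to absolute constants,
$$R_n\asymp d\log\Bigl(1+\frac{\min\{\kappa n,2^d\}}d\Bigr).$$

Theorem 14 also supplies, for halfspaces, the link between the two entropies that fails for general classes. Let $\mathcal N_\epsilon$ be the $\epsilon$-covering number of $(\mathcal F,D_\phi)$. For $\lambda=1/4$, the uniform prior on a smallest cover has risk at most $\log\mathcal N_\epsilon+n\epsilon$. Hence every marginal satisfies
$$H_n\le1400\,\inf_{\epsilon>0}\,(\log\mathcal N_\epsilon+n\epsilon).$$

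## 7 Classification error and sample complexity

We now consider learners that output a classifier $\hat f$. A learner may be randomized, may know $\phi$, and need not output a halfspace.

**Theorem 18.** *Let $\phi$ be nondegenerate, and draw the target $f$ from the prior of Theorem 10.*

1. *Every learner that uses $n$ examples has*
$$\mathbb E\,D_\phi(\hat f,f)\ge\frac d{1025\,(d+\kappa n)}.$$
2. *If $\lambda=0$ and $D_\phi(\hat f,f)\le\epsilon$ with probability at least $1/2$, then $n\ge d/(1512\epsilon)-d$.*
3. *A learner that achieves the guarantee in part 2 with $m$ arbitrary adaptive yes/no questions about $f$ needs $m\ge d\log_2\frac1{139\epsilon}-1$.*

*Proof.* By (1), data processing, the Donsker-Varadhan inequality and (3),
$$R_n\ge I(f;\hat f)\ge d\log\frac t{51d}-t\,\mathbb E\,D_\phi(\hat f,f).$$
Take $t=51e^3(d+\kappa n)$ and use Lemma 2. This proves part 1.

For the other parts, condition on the learner's random choices and on the unlabeled instances. These are independent of $f$. If at most $N$ outputs remain possible, (4) bounds the probability of success by $N(139\epsilon)^d$. In part 2 we have $N\le2(e(1+n/d))^d$, and in part 3 we have $N\le2^m$. ∎

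Without noise, the one-inclusion method has expected error at most $(d+1)/(n+1)$ and makes no use of $\phi$ [17]. Thus the minimax learning curve is $\Theta(d/n)$ for $n\ge d$ under *each* nondegenerate marginal, with absolute constants.

Likewise, for small $\epsilon$ and $\delta$, each such marginal has sample complexity
$$\Theta\Bigl(\frac{d+\log(1/\delta)}\epsilon\Bigr)$$
at accuracy $\epsilon$ and confidence $1-\delta$. The upper bound is Hanneke's [14]. For the confidence term in the lower bound, take two parallel halfspaces at distance $3\epsilon$. A sample fails to distinguish them with probability $(1-3\epsilon)^n$. So even complete knowledge of the marginal saves only a constant factor, which extends the result of [5] from the line to all dimensions.

These conclusions also hold for halfspaces through the origin of $\mathbb R^{d+1}$, when proper subspaces have measure zero. Dividing each instance by its first coordinate changes its label only by a known sign. They hold as well for polynomial threshold functions of degree $k$ under any density on $\mathbb R^m$, with $d=\binom{m+k}k-1$, because the zero set of a nonzero polynomial has measure zero.

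## 8 Conclusions

For linear classifiers, counting the labelings of a random sample gives the cumulative minimax risk for every marginal, up to an absolute factor. When hyperplanes have probability zero, it gives the risk up to an additive $O(d)$. No assumption on the shape of a density, such as smoothness, independent coordinates or cluster structure, improves the minimax rate. Any gain must come from degeneracy of the marginal or from a restriction on the target, such as a margin condition.

Two questions remain. First, for degenerate marginals we have proved only a multiplicative comparison. We do not know whether $H_{n,\kappa}-R_n=O(d)$ holds for all of them. The use of two hyperplanes in Lemma 17 loses a constant factor, so another idea would be needed. Second, the example in [18, Section 7] shows that Theorem 14 cannot extend to all VC classes. It would be useful to characterize the classes whose VC entropy determines their minimax risk under every marginal.

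## References

1. M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *Proc. COLT*, 2013.
2. M.-F. Balcan and H. Zhang. Sample and computationally efficient learning algorithms under s-concave distributions. In *Proc. NIPS*, 2017.
3. I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.*, 40:141–152, 1982.
4. J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.
5. S. Ben-David, T. Lu, and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *Proc. COLT*, 2008.
6. K. Böröczky, E. Lutwak, D. Yang, and G. Zhang. Affine images of isotropic measures. *J. Differential Geom.*, 99:407–442, 2015.
7. K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.
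8. T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14:326–334, 1965.
9. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
10. I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *Proc. NeurIPS*, 2021.
11. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.*, 82:247–261, 1989.
12. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.
13. S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer, 2009.
14. S. Hanneke. The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.*, 17(38):1–15, 2016.
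15. D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 69:217–232, 1995.
16. D. Haussler and A. Barron. How well do Bayes methods work for on-line prediction of {+1, −1} values? In *Proc. Third NEC Symposium on Computation and Cognition*. SIAM, 1992.
17. D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 115:248–292, 1994.
18. D. Haussler and M. Opper. Metric entropy and minimax risk in classification. In *Lecture Notes in Computer Science* 1261. Springer, 1997.
19. D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25:2451–2492, 1997.
20. P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 6:1556–1559, 1995.
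21. P. McMullen. Non-linear angle-sum relations for polyhedral cones and polytopes. *Math. Proc. Cambridge Philos. Soc.*, 78:247–261, 1975.
22. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
23. Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.
24. N. Srivastava and R. Vershynin. Covariance estimation for distributions with 2+ε moments. *Ann. Probab.*, 41:3081–3111, 2013.
25. D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15:234–251, 1987.
26. C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.
27. *Asymptotically sharp bounds for the number of Tverberg partitions.* arXiv:2612.22686, 2026.
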